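# A Counting Proof of Vapnik's Inequality for Random Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the main theorem of Jaeger (2005), which extends Vapnik's relative deviation inequality to classes of sets that depend on the data. The proof adds a few points to the sample, requires all of them to fall in a deviating set, and counts binary words. It needs no binomial lower bound, convexity lemma, random signs or concentration inequality. Its only analytic tool is $1-x\le e^{-x}$. The conclusion is also stronger: under the same hypotheses, the bound $4G(2n)e^{-nt^2/4}$ becomes $\sqrt e\,G(2n)e^{-nt^2/2}$, and the coefficient $1/2$ in the exponent is optimal.

**Keywords:** relative deviations, random classes, generalization bounds, ghost sample, exchangeability

## 1. Introduction

Many generalization bounds rest on a uniform comparison of the probabilities of events with their observed frequencies. Vapnik's inequality (Vapnik and Chervonenkis, 1974; Anthony and Shawe-Taylor, 1993) divides the difference by the square root of the probability, which makes it especially useful for classifiers with small error. Jaeger (2005, Theorem 1) extended it to *random* classes, which grow with the sample and do not depend on its order. The margin, sparsity and clustering bounds of that paper are all derived from this theorem. Data dependent classes had been studied earlier by Gat (1999) and Cannon et al. (2002).

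The usual proof has three stages. It passes to a normalized difference between the sample and a ghost sample, introduces random signs, and applies Hoeffding's inequality. The first stage requires that a binomial variable whose mean is not too small reach that mean with probability at least $1/4$. Jaeger (2005, Lemma 6) sketches this for large $n$, which does not cover the general case (see Cortes et al., 2019). Complete proofs were given by Greenberg and Mohri (2014), Doerr (2018) and Pinelis (2021).

The binomial estimate can be replaced by convexity. Panchenko (2003) symmetrizes by means of Jensen's inequality and a tail comparison lemma. The simplest complete proof of Vapnik's inequality that we know in the literature is that of Portier (2026), who treats fixed classes and lowers the factor $4$ to $3/2$. It shows by calculus that $x\mapsto\exp\big(s(x-a)/\sqrt{x+a}\big)$ is convex when $s\sqrt a\ge 7/9$, and then applies Jensen's inequality, random signs and a sub-Gaussian estimate. Sets of frequency zero need a second symmetrization argument. Thus the convexity proofs change the first stage and retain the other two.

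Here all three stages are replaced by one count. If a set contains too few sample points, we draw about as many new points as are missing and require *every one* of them to fall in the set. Independence bounds the probability of this event from below, and exchangeability bounds it from above.

Ghost samples consisting entirely of errors are not new. Høgsgaard (2026) and Hanneke and Kontorovich (2026) use them for classifiers with no training errors. Indexing a threshold by the number of training errors and counting permutations exactly both appear in Leboeuf et al. (2021), whose proof retains the binomial estimate. Like Catoni (2004), they gain in the constants by enlarging the ghost sample. For a single set, our computation is related to combinatorial proofs of Chernoff's bound, such as that of Linial and Luria (2014). The step added here is to let the number of ghost points increase with the number of training errors. Different error counts are then charged to *disjoint* families of words, so nothing is lost in summing over them.

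## 2. Definition of Random Classes

We use the setting of Jaeger (2005). Let $(\mathcal Z,\mathcal S,\mathbb P)$ be a probability space. A *random class* assigns a collection $\mathcal C(z^m)\subseteq\mathcal S$ to every finite sample $z^m=(z_1,\dots,z_m)$. It must have the *incremental property*

$$\mathcal C(z_1,\dots,z_m)\subseteq\mathcal C(z_1,\dots,z_m,y)\qquad\text{for all } y\in\mathcal Z, \tag{2.1}$$

and the *permutation property*

$$\mathcal C(z_{\pi(1)},\dots,z_{\pi(m)})=\mathcal C(z_1,\dots,z_m)\qquad\text{for all permutations }\pi. \tag{2.2}$$

A fixed class has both properties.

The *word* of a set $A$ on $z^m$ is $\big(I(z_1\in A),\dots,I(z_m\in A)\big)\in\{0,1\}^m$. Let $W(z^m)$ be the set of words on $z^m$ of the members of $\mathcal C(z^m)$. Two sets have the same word exactly when they have the same intersection with $\{z_1,\dots,z_m\}$. The expected number of these intersections under the product measure $\mathbb P^m$ is therefore

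$$G(m)=\mathbb E\,|W(z^m)|.$$

The frequency of $A$ on $z^n$ is $\mathbb P_{z^n}(A)=\frac1n|\{i\le n:z_i\in A\}|$. A relative deviation is read as $0$ when $\mathbb P(A)=0$. We make the customary assumption, implicit in Jaeger (2005), that the events considered are measurable.

## 3. Main Results

**Theorem 1** *Let $\mathcal C$ satisfy (2.1) and (2.2). For all $n\ge1$ and $t>0$,*

$$\mathbb P^n\Big\{z^n:\ \sup_{A\in\mathcal C(z^n)}\frac{\mathbb P(A)-\mathbb P_{z^n}(A)}{\sqrt{\mathbb P(A)}}\ge t\Big\}\ \le\ \sqrt e\;G(2n)\,e^{-nt^2/2}. \tag{3.3}$$

Section 4 contains the proof, which uses none of the results cited above. The right side of (3.3) is at most $4G(2n)e^{-nt^2/4}$, so Theorem 1 of Jaeger (2005) follows for every $n$ and $t$. Inequality (3.3) can thus be substituted wherever that theorem is applied.

Since a probability is at most its square root, the left side of (3.3) is also at most $e^{1/4}\sqrt{G(2n)}\,e^{-nt^2/4}$. As $e^{1/4}<3/2$, this implies the bound with factor $3/2$ that Portier (2026) obtains for fixed classes.

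No bound of the form $KG(2n)e^{-cnt^2}$, with absolute constants $K$ and $c>1/2$, is possible. To see this, take a class consisting of one set of probability $p\in(0,1)$, so that $G\equiv1$, and put $t=s/\sqrt n$. By the central limit theorem, the left side of (3.3) tends to the standard normal tail at $s/\sqrt{1-p}$. The logarithm of this tail is asymptotic to $-s^2/(2(1-p))$ as $s\to\infty$. Hence $c\le 1/(2(1-p))$, and $p$ may be arbitrarily small.

## 4. Proofs

We begin with the one numerical estimate that is needed. An empty product equals $1$.

**Lemma 2** *If $k\ge0$, $d>0$ and $h=\lfloor d\rfloor$, then*

$$\prod_{j=1}^{h}\frac{k+j}{k+d}\ \le\ \sqrt e\,\exp\Big(-\frac{d^2}{2(k+d)}\Big).$$

**Proof.** The $j$th factor is $1-\frac{d-j}{k+d}\le\exp\big(-\frac{d-j}{k+d}\big)$. With $\theta=d-h\in[0,1)$,

$$2\sum_{j=1}^h(d-j)=d^2-d+\theta(1-\theta)\ \ge\ d^2-(k+d).\qquad\square$$

**Proof of Theorem 1.** It suffices to bound the probability of the event $B$ that some $A\in\mathcal C(z^n)$ satisfies

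$$\mathbb P(A)-\mathbb P_{z^n}(A)>t\sqrt{\mathbb P(A)}. \tag{4.4}$$

Indeed, (3.3) follows by applying that bound at $t'<t$ and letting $t'\uparrow t$.

For $0\le k\le n$, let $p_k=\frac14\big(t+\sqrt{t^2+4k/n}\big)^2$ be the positive solution of $p-k/n=t\sqrt p$. A set of frequency $k/n$ satisfies (4.4) exactly when its probability exceeds $p_k$. Hence $B$ is the union of the events

$$B_k=\big\{z^n:\ \text{some }A\in\mathcal C(z^n)\text{ has }\mathbb P_{z^n}(A)=k/n\text{ and }\mathbb P(A)>p_k\big\},$$

where, here and below, $k$ runs over the indices with $p_k<1$. Put

$$d_k=np_k-k=nt\sqrt{p_k},\qquad h_k=\lfloor d_k\rfloor .$$

The first expression for $d_k$ shows that $h_k\le n$. The second shows that $h_k$ is nondecreasing in $k$.

Extend $z^n$ to an i.i.d. sample $z^{2n}$, and define a measure on $\{0,1\}^{2n}$ by

$$\nu(E)=\mathbb E\,|W(z^{2n})\cap E|.$$

Its total mass is $G(2n)$. By (2.2), permuting the sample just permutes the coordinates of the words in $W(z^{2n})$. The law of the sample is unchanged, so $\nu$ is invariant under permutations of the coordinates. Let

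$$\begin{aligned}
F_k&=\{w:\ w\text{ has exactly }n-k\text{ zeros in its first }n+h_k\text{ places}\},\\
E_k&=\{w\in F_k:\ \text{these zeros all lie in the first }n\text{ places}\}.
\end{aligned}$$

*Independence.* Fix $z^n\in B_k$ and a set $A$ as in the definition of $B_k$. By (2.1), $A\in\mathcal C(z^{2n})$ whatever the new points are. With probability at least $p_k^{h_k}$, the first $h_k$ new points all fall in $A$, and then the word of $A$ lies in $W(z^{2n})\cap E_k$. Integrating over $B_k$ gives

$$p_k^{h_k}\,\mathbb P^n(B_k)\le\nu(E_k). \tag{4.5}$$

*Counting.* Split $F_k$ into $\binom{n+h_k}{n-k}$ parts according to the positions of the $n-k$ zeros. By invariance, these parts have equal measure, and $\binom n{n-k}$ of them make up $E_k$. Therefore

$$\nu(E_k)=\frac{\binom n{n-k}}{\binom{n+h_k}{n-k}}\,\nu(F_k)=\nu(F_k)\prod_{j=1}^{h_k}\frac{k+j}{n+j}. \tag{4.6}$$

Since $np_k=k+d_k$ and $d_k^2/(np_k)=nt^2$, it follows from (4.5), (4.6) and Lemma 2 that

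$$\mathbb P^n(B_k)\ \le\ \nu(F_k)\prod_{j=1}^{h_k}\frac{k+j}{np_k}\ \le\ \sqrt e\,e^{-nt^2/2}\,\nu(F_k). \tag{4.7}$$

*Summation.* The sets $F_k$ are disjoint. Indeed, if $k<l$ then $h_k\le h_l$, so a word in $F_k$ has at least $n-k>n-l$ zeros in its first $n+h_l$ places. Thus $\sum_k\nu(F_k)\le G(2n)$, and summing (4.7) over $k$ completes the proof. $\square$

**Remark.** The length $2n$ was used only to ensure that the words have at least $n+h_k$ places. Since $h_k\le\lfloor nt\rfloor$, the same proof gives (3.3) with $G(n+\lfloor nt\rfloor)$ in place of $G(2n)$.

## 5. Conclusions

Vapnik's inequality for random classes follows from estimating one expected number of words in two ways. The incremental property gives the lower estimate (4.5), and the permutation property gives the identity (4.6). The argument treats all sample sizes and all frequencies, including zero, in the same way. It doubles the exponent of Jaeger (2005), reaching the optimal coefficient, and needs at most $nt$ ghost points.
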